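# Admissible Sampling Periods for Safe Control of Euler–Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier function designs make position, velocity and input constraints compatible by slowing the system down. We ask for which sampling periods slowing down suffices. We consider fully actuated Euler–Lagrange systems whose actuators can hold every configuration of a compact workspace with some reserve. A period is *admissible* if a zero-order-hold controller can keep all sufficiently slow states of the barrier set in the workspace at all times, despite small disturbances and with proportionally small speed. We give a necessary and sufficient condition for admissibility. It involves only inertia, damping, stiffness and the constraint normals. If the damping is positive definite and the workspace boundary is smooth, then every period is admissible, even for open-loop unstable systems. Corners can impose a finite limit. We compute this limit for a class of undamped two-degree-of-freedom systems, where it can be an arbitrarily small fraction of the Nyquist period. These are low-speed results, and the permitted speed depends on the period.

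## 1 Introduction

A robot that works near people must respect limits on position, speed and torque at every instant, although its controller acts only at sampling times. The sampling period is usually fixed by the hardware. The designer can lower the speed of the robot, but often cannot shorten the period.

Control barrier functions [2] are a standard way to enforce such limits. Shaw Cortez and Dimarogonas [1] constructed non-conflicting barrier functions for Euler–Lagrange systems with box constraints. Their safe set retains every configuration of the box, and a gain $\gamma$ lowers the permitted speed until the actuators suffice. Alyaseen, Atanasov and Cortés [3] obtained a related continuous-time design for polyhedral workspaces. The sampled-data controller of [1] uses a margin from [4] that grows exponentially with the period $T$ and must fit within the torque reserve. It therefore needs a small $T$, and the authors note the difficulty this causes when $T$ is prescribed.

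Breeden, Garg and Panagou [5] derived smaller margins, which shrink the usable set by $O(T^2)$. Taylor et al. [6] proved approximate safety at the sampling times for small $T$. These conditions are only sufficient. For a given linear system and period, safe sets can be computed numerically [7], and such computations show that feasibility need not be monotone in the hold length [8]. To our knowledge, the periods at which a low speed suffices for safety have not been characterized.

In this paper we characterize them for fully actuated systems with a static torque reserve (Theorem 1). There are two obstructions. One is a resonance of the kind known from pathological sampling [9]. The other is an inability to leave the boundary of the workspace with held inputs. Under positive definite damping, neither occurs at a smooth boundary point (Theorem 2). The second does occur at corners, and we locate it exactly for undamped systems with two degrees of freedom and nonnegative stiffness, below the Nyquist period (Theorem 3). Beyond this limit, under light damping and a small velocity limit, no tuning of the safe set of [1] works, even without disturbances (Theorem 4).

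Several ideas come from elsewhere. The necessity proof resembles the argument that real nonminimum-phase zeros force undershoot [10]. The sufficiency proof is inspired by Pólya's positivity multipliers [11] and their extension to modules [12]. Theorem 2 uses the energy balance of sampled negative imaginary systems [13] and the indefinite inner products of matrix polynomial theory [14]. It is related to results on the sampled zeros of collocated structures at small periods [15].

*Notation.* The unit vectors are $e_i$, and $\succeq$ is the element-wise order. For symmetric matrices, inequalities refer to definiteness. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_\infty$ is the maximum norm or its induced norm, and $\operatorname{sinc}\theta=\sin\theta/\theta$. The oscillation of a function is its maximum minus its minimum. Unnumbered positive constants $c,C$ may change from line to line.

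## 2 Background

### 2.1 Control Barrier Functions

The workspace is a compact set $\mathcal Q=\{q\in\mathbb R^n:h_j(q)\ge0,\ j=1,\dots,l\}$, with each $h_j$ of class $C^2$. Let $J(q)=\{j:h_j(q)=0\}$.

**Assumption 1.** For each $q\in\mathcal Q$ there is a vector $\bar x$ with $\nabla h_j(q)^\top\bar x>0$ for all $j\in J(q)$.

This covers boxes, with their $2n$ affine constraints. It also covers *smooth workspaces*, in which at most one constraint is active at each point and its gradient is nonzero there. For $\gamma>0$ define the barrier set

$$\mathcal H_\gamma=\{(q,v):q\in\mathcal Q,\ \|v\|\le\gamma,\ \nabla h_j(q)^\top v+\gamma h_j(q)\ge0\ \ \forall j\}.$$

For a box, the safe set of [1] is given by $q\in\mathcal Q$ and $\nabla h_j^\top v+\gamma\alpha(h_j)\ge0$, where $\alpha$ is a $C^1$ extended class-$\mathcal K_\infty$ function. It lies in $\mathcal H_{C\gamma}$, with $C$ independent of $\gamma$.

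### 2.2 System Dynamics

Consider

$$\dot q=v,\qquad M(q)\dot v+f(q,v)+F(q)v+g(q)=u+d, \tag{1}$$

with $C^1$ coefficients, input $u\in\mathcal U\subset\mathbb R^n$ and disturbance $d$. The inertia $M>0$ and the damping $F\ge0$ are symmetric. The Coriolis term $f$ is quadratic in $v$, and $g$ is the gradient of a potential. The stiffness $K=\partial g/\partial q$ is therefore symmetric, and it may be indefinite. As in [1], we require a static torque reserve.

**Assumption 2.** For all $q\in\mathcal Q$, $g(q)$ lies in the interior of $\mathcal U$.

### 2.3 Problem Formulation

An input is *held* if it is constant on each interval $[kT,(k+1)T)$. A *sampled-data controller* chooses this value in $\mathcal U$ from the states at times $0,T,\dots,kT$.

**Definition 1.** The period $T>0$ is **admissible** if there are $\kappa,\gamma_0>0$ with the following property. For each $\gamma\in(0,\gamma_0]$, some sampled-data controller ensures

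$$q(t)\in\mathcal Q,\qquad\|v(t)\|\le\kappa\gamma\qquad\forall t\ge0 \tag{2}$$

for every initial state in $\mathcal H_\gamma$ and every measurable $d$ with $\|d(t)\|\le\gamma$.

At an admissible period, any velocity limit can thus be met by lowering $\gamma$, without giving up any initial configuration.

**Problem 1.** Determine the admissible periods of (1).

Assumptions 1 and 2 hold throughout.

## 3 Proposed Solution

### 3.1 Sampling Conditions

Fix $\bar q\in\mathcal Q$. Write $M,F,K$ for the matrices at $\bar q$, and $p_j=\nabla h_j(\bar q)$ for $j\in J(\bar q)$. The *local model* is

$$M\ddot x+F\dot x+Kx=w, \tag{3}$$

or $\dot\xi=A\xi+Bw$ with $\xi=(x,\dot x)$. Let $\Phi(t)w$ be the position response to a constant input $w$ from $\xi(0)=0$. Then $\Phi(t)=\frac12t^2M^{-1}+O(t^3)$.

For $\zeta\in[0,1]$, a **$\zeta$-motion** is a solution of (3) on $[0,T]$ with constant input and

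$$\xi(0)=\zeta\,\xi(T).$$

The $0$-motions are the step responses. For $\zeta>0$, a $\zeta$-motion is one period of a motion that grows by the factor $1/\zeta$ at each step. We introduce two conditions at $\bar q$.

- **(R)** There are no $\phi\ne0$ and $\omega\in\{\pi/T,2\pi/T,\dots\}$ with $K\phi=\omega^2M\phi$ and $F\phi=0$.
- **(E)** For every $\zeta\in[0,1)$, some $\zeta$-motion satisfies $p_j^\top x(\tau)\ge\zeta+\tau^2$ for all $\tau\in[0,T]$ and $j\in J(\bar q)$.

Condition (R) excludes resonance. Condition (E) concerns escape from the boundary and is void at interior points. For each $\zeta$ it is a semi-infinite linear feasibility problem in $(\xi(0),w)$. By scaling, for $\zeta>0$ it only requires $p_j^\top x>0$ on $[0,T]$.

**Theorem 1.** *Under Assumptions 1 and 2, the period $T$ is admissible for (1) if and only if (R) and (E) hold at every $\bar q\in\mathcal Q$.*

In particular, admissibility depends neither on the size of the torque reserve nor on the Coriolis term. The proof follows three lemmas.

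### 3.2 Analysis

#### 3.2.1 Stabilizability

Let $A_T=e^{AT}$ and $B_T=\int_0^Te^{At}B\,dt$. For each eigenvalue $\lambda$ of $A$ there is $r\ne0$ with $(\lambda^2M+\lambda F+K)r=0$. Multiplying by $r^*$ and taking imaginary parts gives

$$\operatorname{Im}\lambda\,\big(2\operatorname{Re}\lambda\;r^*Mr+r^*Fr\big)=0. \tag{4}$$

So an eigenvalue with $\operatorname{Re}\lambda\ge0$ is either real, or imaginary with $Fr=0$.

**Lemma 1.** *If (R) holds at $\bar q$, then there is a gain $L$ such that $A_L=A_T+B_TL$ has spectral radius less than one.*

**Proof.** By the Hautus test, it suffices to show $\ell^\top B_T\ne0$ whenever $\ell\neq0$, $\ell^\top A_T=z\ell^\top$ and $|z|\ge1$. The roots of $e^{\lambda T}=z$ are simple, so $\ell$ is a sum of left eigenvectors of $A$ for distinct roots $\lambda$. Each of these acts on $\xi$ as $r_\lambda^\top((\lambda M+F)x+M\dot x)$, with $r_\lambda$ as above. Hence

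$$\ell^\top B_T=\sum_\lambda\Big(\int_0^Te^{\lambda t}dt\Big)r_\lambda^\top .$$

If $|z|>1$, then by (4) there is a single term, with $\lambda$ real, and it is nonzero.

If $|z|=1$, each term has $\lambda=i\omega$ and $Kr_\lambda=\omega^2Mr_\lambda$. By (4) and (R), no nonzero $\omega$ that occurs lies in $\pi\mathbb Z/T$. So the integrals are nonzero, and two opposite frequencies cannot both occur. The $r_\lambda$ then belong to distinct eigenvalues of $M^{-1}K$ and are independent. ∎

#### 3.2.2 Leaving the Boundary

We join the motions in (E) into one bounded motion by letting $\zeta$ increase slowly from $0$ to $1$.

**Lemma 2.** *Suppose (R) and (E) hold at $\bar q$. Then (3) has a solution $y$ with zero initial state and held input $\bar w$, such that $y,\dot y,\bar w$ are bounded and*

$$p_j^\top y(t)\ge\min\{t,T\}^2\qquad\forall t\ge0,\ j\in J(\bar q).$$

**Proof.** Let $Y(t)a$ be the position response from the zero state to the input $a$ on the first interval, followed by the held feedback $L\xi(kT)$. Set $Y(t)=0$ for $t<0$. Then $Y=\Phi$ on $[0,T]$, and $Y,\dot Y$ decay exponentially. The function

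$$X(\zeta,\tau)=\sum_{i\ge0}\zeta^iY(iT+\tau)$$

is continuous on $[0,1]\times[0,T]$.

Every $\zeta$-motion has the form $X(\zeta,\cdot)a$. Indeed, put $a=w-L\xi(0)$. Then $\xi(0)=\zeta(A_L\xi(0)+B_Ta)$, so $\xi(0)=\sum_{i\ge1}\zeta^iA_L^{i-1}B_Ta$. This is the initial state of $X(\zeta,\cdot)a$, and the inputs also agree.

For $\zeta\in(0,1]$, let $\mathcal A(\zeta)$ be the convex set of all $a$ with $p_j^\top X(\zeta,\tau)a>0$ for all $j$ and $\tau$. It is nonempty for $\zeta<1$ by (E). It is nonempty for $\zeta=1$ because the constant $\bar x$ of Assumption 1 is a $1$-motion. Each of its elements also lies in $\mathcal A(\zeta')$ for $\zeta'$ near $\zeta$.

To treat small $\zeta$, use (E) to choose $a_0$ with $p_j^\top\Phi(\tau)a_0\ge\tau^2$. Consider any weights with $c_0=1$, $c_1=\zeta$ and $0\le c_i\le\zeta^i$. Since $Y(T)=\Phi(T)$ and $\dot Y$ is bounded,

$$\sum_{i\ge0}c_i\,p_j^\top Y(iT+\tau)a_0\ \ge\ \tau^2+\zeta(T^2-C\tau)-C\zeta^2\ \ge\ \tfrac12(\tau^2+\zeta T^2). \tag{5}$$

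The last step holds for $\zeta\le2\bar\zeta$ with some $\bar\zeta\in(0,\frac12)$, because $C\zeta\tau\le\frac12\tau^2+\frac12C^2\zeta^2$. In particular, $a_0\in\mathcal A(\zeta)$ for $0<\zeta\le2\bar\zeta$.

A partition of unity now gives a Lipschitz map $a:[0,1]\to\mathbb R^n$ with $a=a_0$ on $[0,\bar\zeta]$ and $a(\zeta)\in\mathcal A(\zeta)$ for $\zeta>0$. By compactness, $p_j^\top X(\zeta,\tau)a(\zeta)\ge2c>0$ for $\zeta\ge\bar\zeta$.

For an integer $N\geq1$, set $\zeta_k=\min\{1,\max\{k,0\}/N\}$, $m_0=1$ and $m_k=m_{k-1}/\zeta_k$. Define

$$y(t)=\sum_{k\ge0}m_kY(t-kT)\,a(\zeta_k).$$

The $m_k$ are at least one and eventually constant. So $y$ solves (3) with a bounded held input, and $y,\dot y$ are bounded. Moreover,

$$\frac{y(kT+\tau)}{m_k}=\sum_{i\ge0}c_{k,i}\,Y(iT+\tau)\,a(\zeta_{k-i}),\qquad c_{k,i}=\zeta_k\zeta_{k-1}\cdots\zeta_{k-i+1}. \tag{6}$$

We have $0\le\zeta_k^i-c_{k,i}\le i^2/N$ and $\|a(\zeta_{k-i})-a(\zeta_k)\|\le Ci/N$. By the decay of $Y$, the sum (6) differs from $X(\zeta_k,\tau)a(\zeta_k)$ by at most $C/N$, uniformly in $k$ and $\tau$. Fix $N$ so large that $p_j^\top y(kT+\tau)\ge c$ whenever $\zeta_k\ge\bar\zeta$.

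If $\zeta_k<\bar\zeta$, then (5) applies to (6). It gives the lower bound $\tau^2/2$ for $k=0$ and $T^2/(2N)$ for $k\ge1$. A positive multiple of $y$ therefore has the required property. ∎

#### 3.2.3 The Low-Speed Limit

**Lemma 3.** *Let $\gamma_k\searrow0$ and let $\bar d$ be bounded and continuous. Let $q_k$ solve (1) on $[0,T]$, or on $[0,\infty)$, with held inputs $u_k$ of any size and disturbances $\gamma_k\bar d$. Suppose $q_k(0)=\bar q$, $q_k(t)\in\mathcal Q$ and $\|\dot q_k\|\le\kappa\gamma_k$. Then a subsequence of $x_k=(q_k-\bar q)/\gamma_k$ converges in $C^1$ on bounded intervals. The limit $x$ solves (3) with input $w+\bar d$, where $w$ is held, and satisfies $\|\dot x\|\le\kappa$ and $p_j^\top x\ge0$.*

**Proof.** With $w_k=(u_k-g(\bar q))/\gamma_k$,

$$\ddot x_k=M(q_k)^{-1}\big(w_k+\bar d-F\dot x_k-Kx_k+o(1)\big)$$

uniformly on bounded intervals. Integrate over a fixed sampling interval. Since $\dot x_k$ is bounded and $\int M(q_k)^{-1}dt\to TM^{-1}$, the values of $w_k$ on that interval are bounded. Hence so is $\ddot x_k$. The Arzelà–Ascoli theorem and a diagonal argument give the limit and its equation. Finally, $0\le h_j(q_k)/\gamma_k\to p_j^\top x$. ∎

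**Proof of Theorem 1.** The first two parts prove necessity, and the last two prove sufficiency.

*1) Condition (R).* Let $T$ be admissible. Start at $(\bar q,0)$ and apply Lemma 3 with a disturbance $\|\bar d\|\le1$.

Suppose (R) fails, with $\|\phi\|=1$, and take $\bar d=\phi\cos\omega t$. Then $\eta=\phi^\top Mx$ satisfies $\ddot\eta+\omega^2\eta=\phi^\top w+\cos\omega t$. The integral of $\cos\omega t$ over each sampling interval is zero, so

$$|\dot\eta(kT)|=\Big|\int_0^{kT}(\phi^\top w+\cos\omega t)\cos\omega t\,dt\Big|=\frac{kT}2 .$$

This contradicts $\|\dot x\|\le\kappa$.

*2) Condition (E).* Let $\psi(t)=t^2/(1+t^2)$, and take $\bar d=-\varepsilon(\ddot\psi M+\dot\psi F+\psi K)\bar x$ with $\varepsilon>0$ small. Then $y=x+\varepsilon\psi\bar x$ solves (3) from the zero state with held input $w$, and $p_j^\top y\ge c\psi$. Since $\dot y$ is bounded, $y$ and $w$ grow at most linearly.

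For $\zeta\in[0,1)$, the series $\sum_{k\ge0}\zeta^ky(kT+\tau)$ therefore converges to a $\zeta$-motion. Its inner product with $p_j$ is at least $c(\psi(\tau)+\zeta\psi(T))$. Scaling gives (E).

*3) The controller.* Assume (R) and (E). Fix $\bar q$, and take $L,y,\bar w$ from Lemmas 1 and 2. Consider $(q_0,v_0)\in\mathcal H_\gamma$ with $\|q_0-\bar q\|\le\delta$. Put $x=q-q_0$ and $z=x-\Lambda\gamma y$, and apply

$$u(t)=g(q_0)+\Lambda\gamma\,\bar w(kT)+L\,(z,\dot z)(kT),\qquad t\in[kT,(k+1)T). \tag{7}$$

We choose $\Lambda$ first, then $\delta$, then $\gamma_0$.

Let $w=u-g(q_0)$. While $\|(x,\dot x)\|\le\delta$, equation (1) reads $M\ddot x+F\dot x+Kx=w+\Delta$. For small $\delta$,

$$\|\Delta\|\le2\gamma+\epsilon(\delta)\big(\|(x,\dot x)\|+\|w\|\big),\qquad\lim_{\delta\to0}\epsilon(\delta)=0 .$$

The error $z$ obeys the stable linear loop of Lemma 1, driven by $\Delta$ from the state $(0,v_0)$. So there is $C_1\ge1$, independent of $\Lambda,\delta,\gamma$, such that

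$$\|(z,\dot z)\|\le C_1\gamma,\qquad\|\ddot z\|\le C_1\gamma \tag{8}$$

for as long as $\|\Delta\|\le3\gamma$.

Up to the first time at which $\|(z,\dot z)\|=2C_1\gamma$, we have $\|(x,\dot x)\|+\|w\|\le C_2\gamma$. Here $C_2$ depends on $\Lambda$ but not on $\delta$ or $\gamma$. Require $C_2\epsilon(\delta)\le1$ and $C_2\gamma_0\le\delta$. Then $\|\Delta\|\le3\gamma$ up to that time, so by (8) it is never reached. These bounds therefore hold for all $t\geq 0$. They give the speed bound in (2), and Assumption 2 gives $u\in\mathcal U$ for small $\gamma_0$.

*4) The position constraints.* Constraints that are inactive at $\bar q$ hold when $\delta$ is small. For $j\in J(\bar q)$, write

$$h_j(q(t))=h_j(q_0)+\Lambda\gamma\,p_j^\top y(t)+R(t).$$

Then $R(0)=0$ and $\dot R(0)=\nabla h_j(q_0)^\top v_0\ge-\gamma h_j(q_0)$. Also,

$$R=p_j^\top z+\big(h_j(q)-h_j(q_0)-p_j^\top x\big),\qquad \ddot R=p_j^\top\ddot z+(\nabla h_j(q)-p_j)^\top\ddot x+v^\top\nabla^2h_j(q)v .$$

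Let $C_3=1+C_1\sum_j\|p_j\|$ and $\Lambda=C_3\max\{1,T^{-2}\}$. Since $x,v,\ddot x$ are $O(\gamma)$, we have $|R|,|\ddot R|\le C_3\gamma$ once $\delta$ and $\gamma_0\le1/T$ are small enough. For $t\le T$, this gives

$$h_j(q(t))\ge(1-\gamma t)h_j(q_0)+(\Lambda-C_3/2)\gamma t^2\ge0 .$$

For $t\ge T$, it gives $h_j(q(t))\ge(\Lambda T^2-C_3)\gamma\ge0$.

Finally, cover $\mathcal Q$ by finitely many of these neighborhoods and select the controller according to $q_0$. Take the largest speed constant and the smallest $\gamma_0$. ∎

**Remark 1.** The law (7) can serve as a backup for a nominal controller. Let $\mathcal S\supset\mathcal H_\gamma$ be the set of states from which some controller ensures (2). The first input of such a controller is safe for one period and leads back to $\mathcal S$ for every allowed disturbance. A nominal input may be applied whenever it has these two properties. We do not claim that $\mathcal H_\gamma$ itself is invariant, or that this filter is a quadratic program.

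### 3.3 Smooth Boundaries

**Theorem 2.** *If $F(\bar q)>0$ and at most one constraint is active at $\bar q$, then (R) and (E) hold at $\bar q$ for every $T>0$. Hence, under Assumption 2, every period is admissible for a smooth workspace on which $F>0$.*

The main difficulty is that $K$ may be indefinite. The next lemma separates the unstable modes from the step response.

**Lemma 4.** *Let $F>0$. Then $\Phi(t)$ is symmetric and positive definite for $t>0$. There are also $\lambda_1,\dots,\lambda_m>0$ and independent vectors $r_1,\dots,r_m$, with $m\geq0$ and span $\mathcal N$, such that $K<0$ on $\mathcal N$ and*

$$\Gamma(t)=\Phi(t)-\sum_ie^{\lambda_it}r_ir_i^\top,\qquad t\ge0,$$

*is negative definite on $K\mathcal N$. The function $\Gamma$ and its derivatives grow at most linearly.*

**Proof.** For $\xi=(x,v)$ and $\xi'=(x',v')$, define

$$E(\xi)=v^\top Mv+x^\top Kx,\qquad\langle\xi,\xi'\rangle=v^\top Mv'-x^\top Kx' .$$

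Along (3), $\dot E=2w^\top v-2v^\top Fv$. Direct substitution gives $\langle A\xi,\xi'\rangle=\langle\xi,A\xi'\rangle$.

*1) The step response.* The Laplace transform of $\Phi$ is symmetric, so $\Phi$ is symmetric. Suppose $\Phi(t)w=0$ for some $t>0$. The energy balance gives $v(t)^\top Mv(t)+2\int_0^tv^\top Fv=0$. Hence $v\equiv0$ and $w=0$. Thus $\Phi(t)$ is nonsingular for all $t>0$. It is positive definite for small $t$, and therefore for all $t>0$.

*2) The unstable subspace.* By (4), the eigenvalues of $A$ in the closed right half-plane are real. They are semisimple, since a Jordan chain would force $r^\top(2\lambda M+F)r=0$. Split $\mathbb R^{2n}=\mathcal W_+\oplus\mathcal W_-$ into the spectral subspaces of the positive eigenvalues and of the remaining ones. Let $m=\dim\mathcal W_+$.

Free motions in $\mathcal W_+$ tend to zero in backward time, so $E$ is negative definite on $\mathcal W_+$. Free motions in $\mathcal W_-$ converge to points of $\ker K\times\{0\}$. So $E\ge0$ on $\mathcal W_-$, with equality only on $\ker K\times\{0\}$.

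Let $\mathcal N$ be the projection of $\mathcal W_+$ onto the positions. Since $E$ is negative definite on $\mathcal W_+$, we have $\dim\mathcal N=m$ and $K<0$ on $\mathcal N$. Since $E\ge0$ on a subspace of codimension $m$, the matrix $K$ has at most $m$ negative eigenvalues. Hence $K\ge0$ on the $K$-orthogonal complement of $\mathcal N$.

The form $\langle\cdot,\cdot\rangle$ is an inner product on $\mathcal N\times\mathcal N$. This space contains $\mathcal W_+$, because eigenvectors of $A$ have the form $(r,\lambda r)$. Choose an orthonormal eigenbasis $\xi_i=(r_i,\lambda_ir_i)$ of $\mathcal W_+$. By the symmetry of $A$ and a dimension count, $\mathcal W_-$ is the orthogonal complement of $\mathcal W_+$.

We have $\langle\xi_i,Bw\rangle=\lambda_ir_i^\top w$. So the unstable modes contribute $\sum_i(e^{\lambda_it}-1)r_ir_i^\top$ to $\Phi$. As $e^{At}$ is bounded on $\mathcal W_-$ for $t\geq0$, the growth bound follows.

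*3) A contraction.* Let $\Pi$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $\mathcal N\times\mathcal N$. It is $K$-orthogonal in $x$ and $M$-orthogonal in $v$, so $E(\Pi\xi)\le E(\xi)$ by part 2. Its kernel lies in $\mathcal W_-$. Hence $\Pi$ maps $\mathcal W_-$ into $\mathcal Z=\mathcal W_-\cap(\mathcal N\times\mathcal N)$.

Both forms are positive definite on $\mathcal Z$. The map $\Pi e^{At}:\mathcal Z\to\mathcal Z$ does not increase $E$, so its eigenvalues have modulus at most one. It is self-adjoint for $\langle\cdot,\cdot\rangle$. Therefore

$$\langle\xi,e^{At}\xi\rangle\le\langle\xi,\xi\rangle\qquad\forall\xi\in\mathcal Z,\ t\ge0. \tag{9}$$

*4) The sign of $\Gamma$.* Let $w=Kb$ with $0\ne b\in\mathcal N$, and put $\beta=(b,0)$. The state response to $w$ is $\beta-e^{At}\beta$. Split $\beta=\beta_++\beta_-$, where $\beta_+=-\sum_i(r_i^\top w)\xi_i$ and $\beta_-\in\mathcal Z$. Here $\beta_+\neq0$ because $b^\top w<0$. Then $\Gamma(t)w$ is the position part of $\beta-e^{At}\beta_-$. By (9),

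$$w^\top\Gamma(t)w=-\langle\beta,\beta\rangle+\langle\beta_-,e^{At}\beta_-\rangle\le-\langle\beta_+,\beta_+\rangle<0 .\qquad∎$$

**Proof of Theorem 2.** Condition (R) is immediate. Let $p\ne0$ be the active normal. By Lemma 4, a multiple of $\Phi(\tau)p$ satisfies (E) for $\zeta=0$.

Now let $\zeta=e^{-\sigma T}$ with $\sigma>0$. Extend $\Phi$ by zero to negative times, and define

$$\Gamma_\sigma(t)=\Phi(t)-\sum_{\lambda_i>\sigma}e^{\lambda_it}r_ir_i^\top,\qquad \mathcal Y=\{w:r_i^\top w=0\text{ whenever }\lambda_i=\sigma\}.$$

For $w\in\mathcal Y$, the series

$$x_w(\tau)=\sum_{k\in\mathbb Z}\zeta^k\,\Gamma_\sigma(kT+\tau)\,w,\qquad\tau\in[0,T],$$

converges geometrically in both directions, as do its derivatives. It is a $\zeta$-motion with input $w/(1-\zeta)$. If $\lambda_i=\sigma$, then $e^{\sigma\tau}r_i$ is also a $\zeta$-motion.

Suppose no $\zeta$-motion has $p^\top x>0$ on $[0,T]$. The functions $p^\top x$ then form a subspace of $C[0,T]$ that misses the open cone of positive functions. By the Hahn–Banach theorem, there is a probability measure $\mu$ with $\int p^\top x\,d\mu=0$ for every $\zeta$-motion. It follows that $p\in\mathcal Y$, and that $p$ lies in the kernel of the symmetric form

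$$S(w',w)=\int w'^\top x_w\,d\mu\qquad\text{on }\mathcal Y .$$

Consider the following two subspaces of $\mathcal Y$:

$$\mathcal Y_+=\{w:r_i^\top w=0\text{ whenever }\lambda_i\ge\sigma\},\qquad \mathcal Y_-=\{w\in K\mathcal N:r_i^\top w=0\text{ whenever }\lambda_i\le\sigma\}.$$

On $\mathcal Y_+$ we have $\Gamma_\sigma w=\Phi w$, so $S$ is positive definite there. On $\mathcal Y_-$ we have $\Gamma_\sigma w=\Gamma w$ for $t\ge0$ and $w^\top\Gamma_\sigma w\le0$ for $t<0$, so $S$ is negative definite there.

Finally, $\dim\mathcal Y_-\ge\#\{i:\lambda_i>\sigma\}=\dim\mathcal Y-\dim\mathcal Y_+$. Hence $S$ is nondegenerate, which contradicts $p\ne0$. This proves (E), and Theorem 1 gives the last claim. ∎

### 3.4 Corners

In this section $\mathcal Q$ is a box. We begin with an explicit sufficient condition.

**Corollary 1.** *If $T\|M^{-1}F\|_\infty+\frac58T^2\|M^{-1}K\|_\infty<1$ throughout the box, then $T$ is admissible.*

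**Proof.** Scale time so that $T=1$, and call the two norms $k_1$ and $k_2$. Every natural frequency has $\omega^2\le k_2<\pi^2$, so (R) holds.

Choose an inward vector $\bar x\in\{\pm1\}^n$. We seek a solution of $M\ddot\nu+F\dot\nu+K\nu=0$ of the form

$$\nu(\tau)=(\zeta+(1-\zeta)\tau)\bar x+\eta(\tau),\qquad\eta(0)=\eta(1)=0 .$$

If $b=\max\|\ddot\eta\|_\infty$, then $\|\dot\eta\|_\infty\le b/2$ and $\|\eta(\tau)\|_\infty\le b\tau(1-\tau)/2$. Since $k_1/2+k_2/8<1$, the equation for $\ddot\eta$ is solved by a contraction. Its solution satisfies $b\le k_1(1+b/2)+k_2(1+b/8)$, so $b<2$ by the hypothesis.

Thus $p_j^\top\nu(\tau)\ge(1-b/2)\tau$. The function $\int_0^\tau\nu+\frac\zeta{1-\zeta}\int_0^1\nu$ is a $\zeta$-motion, and a multiple of it satisfies (E). ∎

Next let $n=2$, and let $\bar q$ be a vertex with modes $K\phi_i=\omega_i^2M\phi_i$. Suppose the closed inward quadrant contains none of $\pm\phi_1,\pm\phi_2$. After scaling the modes, possibly by negative factors, that quadrant is

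$$\{a_1\phi_1+a_2\phi_2:\ a_1\le a_2\le\chi a_1\}\qquad\text{for some }\chi>1. \tag{10}$$

The number $\chi$ is a cross-ratio of the two edges and the two mode shapes.

**Theorem 3.** *At a vertex of the form (10), suppose $F(\bar q)=0$ and $0\le\omega_1<\omega_2<\pi/T$. Then (E) holds at $\bar q$ if and only if*

$$\Theta(T):=\left(\frac{\operatorname{sinc}(\omega_1T/2)}{\operatorname{sinc}(\omega_2T/2)}\right)^2<\chi . \tag{11}$$

**Proof.** Scale time so that $T=1$, and fix $\zeta\in[0,1)$. For $\theta=\omega/2\in[0,\pi/2)$, put

$$s(\tau)=\frac{\sin\theta\tau}{\sin\theta},\qquad b=\frac{2\zeta}{1+\zeta},\qquad X_\theta=b+(1-b)(s^2-\zeta\tilde s^2).$$

A tilde means evaluation at $1-\tau$, and $s=\tau$ when $\theta=0$. Substitution shows that $X_\theta$ is a $\zeta$-motion of $\ddot a+\omega^2a=w$. It is unique up to scale. Indeed, $\dot a(1)=0$ forces $\dot a(0)=0$, hence $\dot a\equiv0$ because $\omega<\pi$, and hence $a=0$.

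The identity $s^2+\tilde s^2+2s\tilde s\cos\theta=1$ gives

$$s^2+\tilde s^2\le1,\qquad X_\theta\ge s^2+\zeta\tilde s^2 . \tag{12}$$

By (10), the requirement in (E) is met at $\zeta$ exactly when $\log(X_{\theta_2}/X_{\theta_1})$ has oscillation less than $\log\chi$ on $[0,1]$. For $\zeta=\tau=0$, the ratio is defined by continuity.

Let $G(\theta)=1-\theta\cot\theta$. This is a power series in $\theta^2$ with positive coefficients and no constant term. With $\rho(\tau)=1-G(\theta\tau)/G(\theta)$, differentiation gives

$$\partial_\theta\log X_\theta=\frac{2G(\theta)}\theta D,\qquad D=\frac{(1-b)(\rho s^2-\zeta\tilde\rho\tilde s^2)}{X_\theta},\qquad\int_{\theta_1}^{\theta_2}\frac{2G(\theta)}\theta d\theta=\log\Theta .$$

For $\zeta=0$, the function $D=\rho$ decreases from $1$ to $0$, so the oscillation equals $\log\Theta$. This proves necessity. For sufficiency we show $-b\le D\le1-b$, which bounds the oscillation by $\log\Theta$ for every $\zeta$.

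The upper bound follows from $0\le\rho\le1$ and (12). For the lower bound, concavity gives $s\ge\tau$, so

$$\rho\ge1-\tau^2\ge1-s^2\ge\tilde s^2 .$$

The function $G$ is convex, and $\theta G'/G$ increases to $\pi^2/4$ at $\theta=\pi/2$. Hence $\tilde\rho\le\tau\theta G'(\theta)/G(\theta)\le\pi^2s/4$. Using (12) again,

$$(1+\zeta)X_\theta(D+b)=(1-\zeta)(\rho s^2-\zeta\tilde\rho\tilde s^2)+2\zeta X_\theta\ \ge\ (1-\zeta)\tilde s^2\Big(s^2-\frac{\pi^2}4\zeta s+2\zeta^2\Big).$$

The last factor is nonnegative because $(\pi^2/4)^2<8$. ∎

The corner obstruction persists if the disturbance and the proportional speed bound are removed from Definition 1.

**Theorem 4.** *Let $\bar q$ be a vertex of a box in $\mathbb R^n$, with coordinates oriented so that the inward cone is $\{x\succeq0\}$. Let $\Phi_0$ be the step response of (3) with $F$ replaced by zero. Suppose no $w\ne0$ satisfies $\Phi_0(t)w\succeq0$ on $[0,T]$.*

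*If $\|F(\bar q)\|$ is sufficiently small, then there are an index $i$ and $\bar v>0$ with the following property. For $d=0$ and every $\varepsilon\in(0,\bar v]$, no constant input of any size keeps $q\in\mathcal Q$ and $\|v\|\le\bar v$ on $[0,T]$ from the state $(\bar q,\varepsilon e_i)$.*

For every $\alpha$ and $\gamma$, the safe set of [1] contains these states when $\varepsilon$ is small.

**Proof.** First let $F=0$, and put $\Psi=\Phi_0M$. The response of (3) from $(0,v_0)$ is $\dot\Psi(t)v_0+\Phi_0(t)w$. Suppose that for each $v_0=e_i$, some $w$ makes this response nonnegative on $[0,T]$. Collecting these inputs gives a matrix $W$ with

$$0\preceq\dot\Psi(t)+\Psi(t)W=tI+\tfrac12t^2W+O(t^3).$$

The off-diagonal entries of $W$ are therefore nonnegative. By the Perron–Frobenius theorem, $Wa=\lambda a$ for some real $\lambda$ and some nonzero $a\succeq0$. Then $y=\Psi a$ satisfies $\dot y+\lambda y\succeq0$ and $y(0)=0$. Hence $y\succeq0$, contrary to the hypothesis.

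So there is an $i$ for which no nonzero pair $(\varepsilon,w)$ with $\varepsilon\ge0$ gives a nonnegative response from $(0,\varepsilon e_i)$. By compactness of the set of unit pairs, this remains true for small $F$.

If no $\bar v$ had the stated property, there would be trajectories in $\mathcal Q$ from states $(\bar q,\varepsilon_ke_i)$ with peak speeds $\gamma_k\searrow0$ on $[0,T]$. Lemma 3 would then give a nonnegative response of the excluded kind with peak speed one. This is a contradiction. ∎

**Remark 2.** The step response alone does not decide (E) in general. Take $T=1$, the cone (10), and the modal equations

$$\ddot a_1+\varepsilon\dot a_1+13\varepsilon a_1=w_1,\qquad\ddot a_2+4\varepsilon\dot a_2+\varepsilon a_2=w_2 .$$

Put $\delta=\zeta/(1-\zeta)$. Expanding the $\zeta$-motions in $\varepsilon$ gives $\log(a_2/a_1)=\text{const}+\varepsilon Z/X+O(\varepsilon^2)$, where

$$X=\tau^2+2\delta\tau+\delta(1+2\delta),\qquad Z=\tau^4+(4\delta-1)\tau^3+\delta(1+12\delta)\tau+\delta^2(5+12\delta).$$

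At $\delta=0$, the oscillation of $Z/X$ is $1/4$. For small $\delta>0$ it is larger, since $Z/X$ equals $-\frac14+O(\delta)$ at $\tau=\frac12$ and $\frac3{10}\sqrt\delta+O(\delta)$ at $\tau=\sqrt\delta/2$. Fix such a $\delta$, choose $c$ between the two oscillations, and let $\chi=e^{c\varepsilon}$. For small $\varepsilon$, the test at $\zeta=0$ succeeds but (E) fails.

## 4 Examples

### 4.1 Scenario 1: A Horizontal Arm

The first example of [1] is a two-link arm with box constraints, $g=0$ and $F=0.001I$. It is simulated there at $T=1$ ms. We show that every period is admissible, and that this holds for any diagonal $F>0$.

Condition (R) is immediate, and Theorem 2 leaves only the four vertices to check. At a vertex with $M_{12}=0$, the local model splits into two damped scalar systems, and Theorem 2 applies to each.

If $M_{12}\ne0$, the eigenvectors $\phi_1,\phi_2$ of $M^{-1}F$ avoid the coordinate axes. The vectors $F^{1/2}\phi_1$ and $F^{1/2}\phi_2$ are orthogonal, so each open quadrant contains one of $\pm\phi_1,\pm\phi_2$. Motions along that vector obey a damped scalar equation, and Theorem 2 again gives (E).

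### 4.2 Scenario 2: An Arbitrarily Short Critical Period

Let $1<\chi<2$. Consider the linear system $M\ddot q+Kq=u+d$ on a box, with

$$P=\begin{bmatrix}-1&1\\ \chi&-1\end{bmatrix},\qquad M=P^{-\top}P^{-1},\qquad K=P^{-\top}\operatorname{diag}(1,4)P^{-1}.$$

The modes are the columns of $P$, with frequencies $1$ and $2$. The Nyquist period is $\pi/2$, and (R) holds below it.

Let $T<\pi/2$. At two opposite vertices, the inward quadrant has the form (10). At every other boundary point, one of $\pm\phi_1$ points strictly inward, and the motion $X_{\theta_1}$ along it gives (E). Here $\Theta(T)=1/\cos^2(T/2)$, so (11) reads

$$T<T^*:=2\arctan\sqrt{\chi-1}.$$

The test at $\zeta=0$ fails at $T^*$, and hence at every longer period. The set of admissible periods is therefore exactly $(0,T^*)$. As $\chi\searrow1$, the inertia becomes ill-conditioned and $T^*\to0$, while the natural frequencies stay fixed.

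For $T>T^*$, the ratio of the modal step responses varies by a factor greater than $\chi$, so Theorem 4 applies. Fix such a $T$ and add a sufficiently small positive definite damping. Then $T$ is inadmissible for the box. By Theorem 2, it is admissible for every smooth workspace inside the box, however slightly the corners are rounded.

### 4.3 Scenario 3: A Vertical Arm

Consider two uniform links of unit mass and length, with potential $9.81\,(\frac32\sin q_1+\frac12\sin(q_1+q_2))$. Let the box have lower vertex $(0,\pi/3)$. At this vertex,

$$M=\begin{bmatrix}13/6&7/12\\7/12&1/3\end{bmatrix},\qquad K=-\frac{9.81\sqrt3}4\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$

The undamped step responses are

$$c_1t^2\,(1,-1)+c_2\sinh^2(\lambda t/2)\,(-3,19),\qquad\lambda^2=\frac{48\sqrt3}{55}\,9.81 .$$

For a nonzero response to be nonnegative, the ratio of its two modal amplitudes must stay in $[3,19]$. This is impossible once $\sinh(\lambda T/2)/(\lambda T/2)>\sqrt{19/3}$. Theorem 4 therefore applies for each $T\ge1.34$ s, provided the damping is light enough.

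We close with some caveats. Admissibility concerns the whole workspace, including its boundary, and says nothing about how fast the system may move. We have not estimated $\gamma_0$ or $\kappa$, and the permitted speed can be very small for long periods or unstable systems. The model also assumes exact state measurements and as many inputs as degrees of freedom.

## 5 Conclusion

We characterized the admissible sampling periods of fully actuated Euler–Lagrange systems with a static torque reserve. With positive definite damping, only points where several position constraints meet can make a period inadmissible. The limit imposed there can lie far below the Nyquist period, and stronger actuators do not remove it. Open problems include the largest safe speed at a given period and the effect of redundant actuation.
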